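\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\Ad}{\mathbf{Ad}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\err}{\tilde{\boldsymbol{\xi}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
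\newcommand{\bz}{\mathbf{z}}
\newcommand{\plo}{\underline{p}}
\newcommand{\pup}{\overline{p}}
\newcommand{\qlo}{\underline{q}}
\newcommand{\qup}{\overline{q}}
\newcommand{\nlo}{\underline{n}}
\newcommand{\nup}{\overline{n}}

\title{Mean-Square Boundedness of Chained Invariant Filters on $SE(3)$
  with Dominated Remainder:\\ A Short Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short, self-contained proof is given of the per-link and chained
mean-square error bounds that Yaqubi, Hejrati and Mattila state for the
error model of their invariant extended Kalman filter on $SE(3)$. The
hypotheses are theirs: noise covariances bounded above and below, bounded
Jacobians, uniform complete observability, and a linearisation remainder
dominated by the linear term, required here at every step with an
explicit threshold. One completion of a square does the work. Its
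equality case bounds the Riccati recursion, and the inequality itself
contracts the error along each sample path. No stability theorem is
quoted, and the argument needs no conditional expectation, gain estimate,
inverse transition matrix or independence of the noise. The decay rate
and the residual constant are explicit. They differ from the values in the
original appendix, which are shown to fail. An example shows that, under
Gaussian noise, a quadratic remainder estimate and a small initial error
cannot replace the domination hypothesis.
\end{abstract}

\section{Introduction}
\label{sec:1}

A state estimator for a serial manipulator must keep its error bounded on
every link, although each link inherits uncertainty from the one before
it. \citet{yaqubi2026}, called the source paper below, assign one
invariant extended Kalman filter (IEKF) to each link, building
on~\citet{barrau2017}. Their main result is exponential ultimate
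boundedness (EUB) in mean square, for one link (their Theorem~1) and for
the chain (their Theorem~2). Their proof discards the linearisation
remainder and computes a conditional second moment. For its two
substantial steps, the covariance bounds and the strict contraction, it
refers to~\citet{reif1999}.

That route is the established one. It uses the inverse-covariance
Lyapunov function of~\citet{deyst1968}. \citet{reif1999} combine a
stochastic stability lemma with separate estimates for the contraction,
the remainder and the noise, which use a nonsingular transition matrix and
a bound on the gain. The Riccati recursion is bounded by a further
argument, for which see~\citet{anderson1981}, or the comparison with a
suboptimal filter in~\citet{zhang2021}. \citet{karvonen2020} survey this
literature and identify the covariance bounds and the nonlinearity as its
two main difficulties.

The earlier work closest to the present method is deterministic.
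\citet{haring2020} prove input-to-state stability of the linear Kalman
filter, with explicit covariance bounds, and \citet{becis2020} proves it
for an ellipsoidal estimator. The reading of a covariance as an ellipsoid,
and of its quadratic form as a least noise energy, goes back
to~\citet{schweppe1968} and~\citet{bertsekas1971}. \citet{rawlings2026}
use the least-squares view to avoid Riccati algebra for time-invariant
plants. These ideas are borrowed here, and no novelty is claimed for
input-to-state stability or for boundedness of the covariance. The aim is
to reduce the whole certificate, including the steps that the source paper
quotes or discards, to one elementary lemma.

Three simplifications achieve this, under the noise, observability and
domination hypotheses stated below. The equality case of the lemma bounds
the covariance without an auxiliary filter~(C1). The identity
$\bI=(\bI-\bK\bH)+\bK\bH$ turns the remainder into noise, after which the
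lemma treats contraction, noise and remainder together on each sample
path~(C2). The chained bound is then read off from the per-link
bound~(C3).

Section~\ref{sec:2} fixes the model and the assumptions.
Section~\ref{sec:3} proves the lemma and the covariance bounds, and
Section~\ref{sec:4} proves the two theorems. Section~\ref{sec:5} discusses
the constants and the domination hypothesis through two examples.

\section{Problem Statement and Notation}
\label{sec:2}

\subsection{Notation}

The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm.
For $\bP\succ0$, write
\[
  |\bx|_{\bP}^2 \triangleq \bx^\top\bP^{-1}\bx .
\]
Links are indexed by $i=1,\dots,n$ and time by $k\ge0$. The link index is
omitted when only one link is involved. The transition matrix from step
$k$ to step $j\ge k$ is $\bPhi_{j:k}=\bPhi_{j-1}\cdots\bPhi_k$, with
$\bPhi_{k:k}=\bI$.

\subsection{Covariance Recursion and Closed-Loop Error}

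The model is that of Sections~6--8.1 of the source paper. The predicted
covariance $\bP_k^-$ and the posterior covariance $\bP_k$ start from fixed
matrices $\bP_0^-\succeq\bP_0\succ0$, taken equal if there is no update at
time zero. For $k\ge1$,
\begin{align}
  \bP_k^- &= \bPhi_{k-1}\bP_{k-1}\bPhi_{k-1}^\top+\bQ_{k-1},
  \label{eq:predict}\\
  \bK_k &= \bP_k^-\bH_k^\top(\bH_k\bP_k^-\bH_k^\top+\bN_k)^{-1},
  \qquad \bA_k=\bI-\bK_k\bH_k,
  \label{eq:gain}\\
  \bP_k &= \bA_k\bP_k^-\bA_k^\top+\bK_k\bN_k\bK_k^\top .
  \label{eq:joseph}
\end{align}
Here $\bPhi_k$ is $\exp(\mathbf{F}_k\Delta t)$ or its second-order Taylor
polynomial, $\mathbf{F}_k$ is the error Jacobian, and $\bN_k$ is the
measurement covariance. The observation matrix
$\bH_k\in\mathbb{R}^{7\times12}$ satisfies $\|\bH_k\|\le h$. In the source
paper its rows are orthonormal, so that $h=1$.

For the base link, $\bQ_{1,k}=\bQ_{1,k}^{\mathrm{eff}}$ is the effective
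process covariance. For $i\ge2$, the upstream twist covariance is part of
$\bQ_{i,k}^{\mathrm{eff}}$, and the upstream pose block
$\bP_{i-1,k}^{gg}$ is added:
\begin{align}
  \bQ_{i,k}=\bQ_{i,k}^{\mathrm{eff}}
  +\mathrm{blkdiag}\bigl(
    \Ad_{i,k}\bP_{i-1,k}^{gg}\Ad_{i,k}^\top
    +\sigma_{\mathrm{enc},i}^2\,\mathbf{j}_i\mathbf{j}_i^\top,\;
    \mathbf{0}\bigr).
  \label{eq:Qchain}
\end{align}
The joint screw $\mathbf{j}_i$ is a unit vector, and
$\sigma_{\mathrm{enc},i}^2$ is a diagonal entry of the measurement
covariance. The Adjoint has the form
$\left[\begin{smallmatrix}\mathbf{R}&\mathbf{0}\\
{[\mathbf{d}]^\times}\mathbf{R}&\mathbf{R}\end{smallmatrix}\right]$,
where $\mathbf{R}$ is a rotation and $\|\mathbf{d}\|=\ell_i$ is the fixed
distance between the two link frames. Hence $\|\Ad_{i,k}\|\le1+\ell_i$.

The posterior error $\err_k\in\mathbb{R}^{12}$ stacks the logarithmic pose
error and the twist error. It obeys
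\begin{align}
  \err_{k+1}=\bA_{k+1}(\bPhi_k\err_k+\bw_k)-\bK_{k+1}\bv_{k+1}+\br_k,
  \label{eq:error}
\end{align}
with process noise $\bw_k$, measurement noise $\bv_{k+1}$ and
linearisation remainder $\br_k$. The closed-loop recursion printed in the
source paper is the case $\bv_{k+1}=\mathbf{0}$, which is also covered. As
there, the theorems concern this recursion. Its derivation from the
rigid-body equations is not revisited.

\subsection{Assumptions}

The coefficient matrices may be random. The two assumptions of the source
paper are understood to hold almost surely, for each link, with
deterministic constants.

\begin{assumption}[Bounded noise and Jacobians]
  For positive constants $\qlo,\qup,\nlo,\nup,\bar f$ and all $k$,
  \[
    \qlo\bI\preceq\bQ_k^{\mathrm{eff}}\preceq\qup\bI,\qquad
    \nlo\bI\preceq\bN_k\preceq\nup\bI,\qquad
    \|\mathbf{F}_k\|\le\bar f .
  \]
  \label{ass:bounded}
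\end{assumption}

\begin{assumption}[Uniform complete observability]
  For some $\delta>0$ and $N\ge1$, and for all $k$ and $\bx$,
  \[
    \sum_{j=k}^{k+N}|\bH_j\bPhi_{j:k}\bx|_{\bN_j}^2\ge\delta\|\bx\|^2 .
  \]
  \label{ass:obs}
\end{assumption}

In particular $\|\bPhi_k\|\le\phi\triangleq e^{\bar f\Delta t}$. Only one
property of the noise is used, and it is assumed throughout:
\begin{align}
  \E[s_k]\le m,
  \qquad
  s_k\triangleq|\bw_k|_{\bQ_k}^2+|\bv_{k+1}|_{\bN_{k+1}}^2,
  \label{eq:moment}
\end{align}
for a constant $m>0$. In the source paper $\bw_k$ and $\bv_{k+1}$ are
standard Gaussian vectors multiplied by square roots of
$\bQ_k^{\mathrm{eff}}\preceq\bQ_k$ and of $\bN_{k+1}$. Thus
\eqref{eq:moment} holds with $m=12+7=19$.

\section{Covariance Analysis}
\label{sec:3}

\subsection{The Least-Squares Inequality}

The following fact is classical.

\begin{lemma}[Least-Squares Inequality]
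  Let $\bP,\bC_1,\bC_2\succ0$ satisfy
  $\bP\succeq\bG_1\bC_1\bG_1^\top+\bG_2\bC_2\bG_2^\top$. If
  $\bx=\bG_1\bz_1+\bG_2\bz_2$, then
  \begin{align}
    |\bx|_{\bP}^2\le|\bz_1|_{\bC_1}^2+|\bz_2|_{\bC_2}^2 .
    \label{eq:ls}
  \end{align}
  If $\bP=\bG_1\bC_1\bG_1^\top+\bG_2\bC_2\bG_2^\top$, every $\bx$ has such
  a decomposition with equality in~\eqref{eq:ls}.
  \label{lem:ls}
\end{lemma}

\begin{proof}
  Put $\by=\bP^{-1}\bx$. Then
  \[
    0\le\sum_{a=1}^2|\bz_a-\bC_a\bG_a^\top\by|_{\bC_a}^2
    \le\sum_{a=1}^2|\bz_a|_{\bC_a}^2-2\by^\top\bx+\by^\top\bP\by
    =\sum_{a=1}^2|\bz_a|_{\bC_a}^2-|\bx|_{\bP}^2 .
  \]
  For the second claim take $\bz_a=\bC_a\bG_a^\top\by$.
\end{proof}

The usual information form of the update is also needed. All the
covariances are positive definite, and for $k\ge1$,
\begin{align}
  |\bx|_{\bP_k}^2=|\bx|_{\bP_k^-}^2+|\bH_k\bx|_{\bN_k}^2 .
  \label{eq:info}
\end{align}
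Appendix~\ref{app:info} recalls the verification.

\subsection{Uniform Covariance Bounds}

A point in the unit ellipsoid of the covariance is the end of a trajectory
with bounded disturbances and bounded outputs. Observability forces such a
trajectory to be bounded. The backward step that constructs it is that of
the smoother of~\citet{rauch1965}.

\begin{lemma}[Covariance Bounds]
  Under Assumptions~\ref{ass:bounded} and~\ref{ass:obs}, each link has a
  deterministic constant $\pup$ such that, for all $k\ge0$,
  \begin{align}
    \plo\bI\preceq\bP_k\preceq\bP_k^-\preceq\pup\bI,
    \qquad
    \frac1{\plo}\triangleq
    \max\Bigl\{\|\bP_0^{-1}\|,\ \frac1{\qlo}+\frac{h^2}{\nlo}\Bigr\}.
    \label{eq:pbounds}
  \end{align}
  \label{lem:cov}
\end{lemma}

\begin{proof}
  The first two inequalities follow from~\eqref{eq:info} and from
  $\bP_k^-\succeq\qlo\bI$ for $k\ge1$. For the third, suppose first that
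  $\bQ_k\preceq q^*\bI$ for all $k$.

  Let $j\ge1$ and $|\bx_j|_{\bP_j}\le1$. By~\eqref{eq:info},
  $|\bH_j\bx_j|_{\bN_j}\le1$ and $|\bx_j|_{\bP_j^-}\le1$. The equality
  case of Lemma~\ref{lem:ls}, applied to~\eqref{eq:predict}, then gives
  \[
    \bx_j=\bPhi_{j-1}\bx_{j-1}+\bu_{j-1},\qquad
    |\bx_{j-1}|_{\bP_{j-1}}\le1,\qquad \|\bu_{j-1}\|\le\sqrt{q^*}.
  \]
  Fix $k\ge1$, take any $\bx_{k+N}$ with $|\bx_{k+N}|_{\bP_{k+N}}\le1$,
  and repeat this step down to $\bx_k$. For $k\le j\le k+N$,
  $\|\bx_j-\bPhi_{j:k}\bx_k\|\le b\triangleq N\phi^N\sqrt{q^*}$, so
  Assumption~\ref{ass:obs} yields
  \[
    \delta\|\bx_k\|^2
    \le\sum_{j=k}^{k+N}|\bH_j\bPhi_{j:k}\bx_k|_{\bN_j}^2
    \le(N+1)\bigl(1+hb/\sqrt{\nlo}\bigr)^2 .
  \]
  Hence $\|\bx_{k+N}\|\le\phi^N\|\bx_k\|+b$ is at most a deterministic
  constant $B$ independent of $k$. This says that
  $\bP_{k+N}\preceq B^2\bI$. The estimate
  $\|\bP_{j+1}\|\le\|\bP_{j+1}^-\|\le\phi^2\|\bP_j\|+q^*$ covers the
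  initial steps and the predicted covariances, with
  \[
    \pup=\phi^{2(N+1)}\bigl(\max\{B^2,\|\bP_0^-\|\}+(N+1)q^*\bigr).
  \]

  Finally, $q^*=\qup$ is admissible for link~$1$. Once link $i-1$ is
  bounded, \eqref{eq:Qchain} shows that
  $q^*=\qup+(1+\ell_i)^2\,\pup_{i-1}+\nup$ is admissible for link~$i$.
\end{proof}

\section{Stability and Boundedness Analysis}
\label{sec:4}

\subsection{Per-Link Exponential Ultimate Boundedness}

With the bounds of Lemma~\ref{lem:cov} for link $i$, define
\begin{align}
  c_i=\frac{\pup_i}{\plo_i},\qquad
  \alpha_i=\frac{\qlo}{4\pup_i}\in\Bigl(0,\frac14\Bigr],\qquad
  \beta_i=4m\,\pup_i .
  \label{eq:constants}
\end{align}
The source paper supposes that the remainder is dominated by the linear
term. It gives no threshold, and its proof sets the remainder to zero at
every step. Here the remainder is kept, and is called \emph{dominated} at
step $k$ if
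\begin{align}
  \|\br_{i,k}\|\le\varepsilon_i\|\err_{i,k}\|,
  \qquad
  \varepsilon_i\triangleq\tfrac12\sqrt{\alpha_i/c_i}.
  \label{eq:dom}
\end{align}

\begin{theorem}[Per-Link EUB in Mean Square]
  Let Assumptions~\ref{ass:bounded} and~\ref{ass:obs} and the moment
  bound~\eqref{eq:moment} hold. If the remainder of link $i$ is almost
  surely dominated at every step, then for all $k\ge0$,
  \begin{align}
    \E\bigl[\|\err_{i,k}\|^2\bigr]
    \le c_i\,e^{-\alpha_ik}\,\E\bigl[\|\err_{i,0}\|^2\bigr]
    +\frac{\beta_i}{\alpha_i}.
    \label{eq:eub}
  \end{align}
  \label{thm:link}
\end{theorem}

\begin{proof}
  Fix a sample path and put $V_k=|\err_k|_{\bP_k}^2$, so that
  $\|\err_k\|^2/\pup\le V_k\le\|\err_k\|^2/\plo$. Below,
  $\bPhi,\bQ,\bw,\br$ carry the time index $k$, and
  $\bA,\bK,\bH,\bN,\bP^-,\bv$ carry the index $k+1$.

  \textbf{Step 1: Update.}
  Since $\br=\bA\br+\bK\bH\br$, the recursion~\eqref{eq:error} reads
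  \[
    \err_{k+1}=\bA\bx+\bK(\bH\br-\bv),
    \qquad \bx=\bPhi\err_k+(\bw+\br).
  \]
  Lemma~\ref{lem:ls}, applied to~\eqref{eq:joseph}, gives
  $V_{k+1}\le|\bx|_{\bP^-}^2+|\bH\br-\bv|_{\bN}^2$.

  \textbf{Step 2: Prediction.}
  Subtracting $2\alpha\bP^-\preceq\frac12\qlo\bI\preceq\frac12\bQ$
  from~\eqref{eq:predict} leaves
  \[
    (1-2\alpha)\bP^-\succeq\bPhi\bP_k\bPhi^\top+\tfrac12\bQ .
  \]
  Lemma~\ref{lem:ls} gives
  $|\bx|_{\bP^-}^2\le(1-2\alpha)\bigl(V_k+2|\bw+\br|_{\bQ}^2\bigr)$.

  \textbf{Step 3: Iteration.}
  Combine the two steps using $|a+b|^2\le2|a|^2+2|b|^2$ and
  $|\br|_{\bQ}^2+|\bH\br|_{\bN}^2\le\|\br\|^2/\plo$, which follows from
  the definition of $\plo$. Then
  \[
    V_{k+1}\le(1-2\alpha)V_k+4s_k+4\|\br\|^2/\plo
    \le(1-\alpha)V_k+4s_k,
  \]
  because~\eqref{eq:dom} gives
  $4\|\br\|^2/\plo\le\alpha\|\err_k\|^2/\pup\le\alpha V_k$. Iterating,
  \begin{align}
    \|\err_k\|^2\le c\,(1-\alpha)^k\|\err_0\|^2
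    +4\pup\sum_{j=0}^{k-1}(1-\alpha)^{k-1-j}s_j .
    \label{eq:path}
  \end{align}
  Taking expectations and using~\eqref{eq:moment} proves~\eqref{eq:eub}.
\end{proof}

\begin{remark}
  Inequality~\eqref{eq:path} holds on any path whose remainder is
  dominated before step $k$. Suppose only that
  $\|\br_k\|\le\kappa\|\err_k\|^2$ whenever $\|\err_k\|\le\rho$, and
  decrease $\rho$ until $\kappa\rho\le\varepsilon$. Let $\tau$ be the
  first step with $\|\err_\tau\|>\rho$. The right side of~\eqref{eq:eub}
  then bounds $\E[\|\err_k\|^2\mathbf{1}_{\{k\le\tau\}}]$. If moreover
  $c\|\err_0\|^2\le\rho^2/2$ and $s_j\le\alpha\rho^2/(8\pup)$ for all $j$,
  then $\tau=\infty$, since otherwise~\eqref{eq:path} would give
  $\|\err_\tau\|\le\rho$. For small bounded noise, a small initial error
  therefore does imply domination.
  \label{rem:local}
\end{remark}

\begin{remark}
  The proof does not depend on the dimensions and allows $\bH_k$ and
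  $\bN_k$ to vary. It therefore covers gyroscope bias augmentation, with
  $m=22$, and rejected measurements, as zero rows of $\bH_k$, provided the
  hypotheses hold and the gain is~\eqref{eq:gain}.
\end{remark}

\subsection{Chained Bound}

Let $\bar\gamma_l=\frac12\bigl(\ell_l+\sqrt{\ell_l^2+4}\bigr)$ be the
Adjoint factors of the source paper. Empty products equal $1$.

\begin{theorem}[Chained EUB in Mean Square]
  Let the hypotheses of Theorem~\ref{thm:link} hold for every link. For
  each $i$, with $\alpha_*=\min_{j\le i}\alpha_j$,
  \begin{align}
    \E\bigl[\|\err_{i,k}\|^2\bigr]
    \le c_i\,e^{-\alpha_*k}\,\E\bigl[\|\err_{i,0}\|^2\bigr]
    +\sum_{j=1}^{i}\Bigl(\prod_{l=j+1}^{i}\bar\gamma_l^2\Bigr)
      \frac{\beta_j}{\alpha_*}.
    \label{eq:chain}
  \end{align}
  \label{thm:chain}
\end{theorem}

\begin{proof}
  Since $\alpha_*\le\alpha_i$, the bound~\eqref{eq:eub} remains true with
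  $\alpha_*$ in place of $\alpha_i$. Its residual is then the term $j=i$
  of the sum, and the other terms are nonnegative.
\end{proof}

No induction on the errors is needed, because the model represents the
upstream link by a noise covariance. The dependence on the chain is carried
by $\pup_i$, which was bounded in Lemma~\ref{lem:cov}. Since
\eqref{eq:path} requires no independence, the actual upstream error can
also be fed into the next link. The following supplement is not used for
either theorem.

\begin{proposition}[Explicit Upstream Error]
  For $l\ge2$, replace $\bw_{l,k}$ in~\eqref{eq:error} by
  $\bw_{l,k}+\bG_{l,k}\err_{l-1,k}$, where $\|\bG_{l,k}\|\le g_l$ for a
  constant $g_l$. Keep the hypotheses of Theorem~\ref{thm:chain},
  with~\eqref{eq:moment} imposed on the original noises, and put
  $\lambda_l=8\pup_lg_l^2/(\qlo\alpha_l)$. Then, for a constant $C_i$,
  \[
    \E\bigl[\|\err_{i,k}\|^2\bigr]
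    \le C_i\,e^{-\alpha_*k}\sum_{j=1}^i\E\bigl[\|\err_{j,0}\|^2\bigr]
    +\sum_{j=1}^{i}\Bigl(\prod_{l=j+1}^{i}\lambda_l\Bigr)
      \frac{2\beta_j}{\alpha_j}.
  \]
\end{proposition}

\begin{proof}
  The noise energy of link $l$ is now at most
  $2s_{l,k}+2g_l^2\|\err_{l-1,k}\|^2/\qlo$. With
  $\mu_{l,k}=\E[\|\err_{l,k}\|^2]$, inequality~\eqref{eq:path} gives, for
  $2\le l\le i$,
  \[
    \mu_{l,k}\le c_le^{-\alpha_*k}\mu_{l,0}+\frac{2\beta_l}{\alpha_l}
    +\lambda_l\sum_{j=0}^{k-1}\alpha_l(1-\alpha_l)^{k-1-j}\mu_{l-1,j}.
  \]
  The weights in the sum total at most $1$. Moreover
  $d_l\triangleq e^{-\alpha_*}-(1-\alpha_l)>0$, and
  $\sum_{j<k}(1-\alpha_l)^{k-1-j}e^{-\alpha_*j}\le e^{-\alpha_*k}/d_l$.
  Induction on $l$, starting from Theorem~\ref{thm:link}, proves the claim
  with $C_1=c_1$ and $C_l=c_l+\lambda_l\alpha_lC_{l-1}/d_l$.
\end{proof}

\section{Examples and Discussion}
\label{sec:5}

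Inequalities~\eqref{eq:eub} and~\eqref{eq:chain} are those of Theorems~1
and~2 of the source paper. The statements differ in two respects: the
constants take the values~\eqref{eq:constants}, and domination is imposed
directly instead of being attributed to a small initial error. The examples
show why both changes are needed. They use a single link, deterministic
coefficients and independent Gaussian noises.

\subsection*{Example 1: The Values of the Constants}

Appendix~B of the source paper proposes
\[
  \alpha'=\frac{\delta\pup}{N+\delta\pup},
  \qquad
  \beta'=\frac1{\plo}\sup_k
  \mathrm{tr}\bigl(\bA_{k+1}\bQ_k^{\mathrm{eff}}\bA_{k+1}^\top\bigr).
\]
Take $\br_k=\mathbf{0}$ and $\err_0=\mathbf{0}$, and multiply the initial
covariance and both noise covariances by $t$. The gains do not change,
$\plo$ and $\pup$ are multiplied by $t$, and $\delta$ is divided by $t$.
Thus $\beta'/\alpha'$ does not change, whereas $\E[\|\err_1\|^2]>0$ is
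multiplied by $t$. With these constants the bound fails for large $t$.

Enlarging $\beta'$ does not justify the rate $\alpha'$. Consider the scalar
recursion with $\bPhi_k=\bH_k=\bN_k=1$, $\bQ_k=q\le\frac12$, $\br_k=0$,
$\bP_0^-=1$ and $\bP_0=\frac12$. Here $\pup=1$ and $\delta=N+1$ are valid,
so $\alpha'>\frac12$. The sequence $\bP_k^-$ decreases to the positive root
$p$ of $p^2=q(1+p)$. The squared initial error is multiplied by
$\prod_{j=1}^k(1+\bP_j^-)^{-2}$, whose exponential decay rate
$2\log(1+p)$ tends to zero with $q$. The contraction rate therefore cannot
be a function of $\delta$, $\pup$ and $N$ alone, which explains the factor
$\qlo$ in~\eqref{eq:constants}.

\subsection*{Example 2: Zero Initial Error without Domination}

Take any coefficients satisfying Assumptions~\ref{ass:bounded}
and~\ref{ass:obs}, and let $\err_0=\mathbf{0}$. Let $\br_k$ have length
$\|\err_k\|^2$ and point along $\bA_{k+1}\bPhi_k\err_k$, or along a fixed
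direction when that vector vanishes. Then
$\|\E[\err_{k+1}\mid\err_k]\|\ge\|\err_k\|^2$. Jensen's inequality gives
$\E[\|\err_{k+1}\|^a]\ge\E[\|\err_k\|^{2a}]$ for every $a\ge1$, and so
\[
  \E\bigl[\|\err_k\|^2\bigr]\ge\E\bigl[\|\err_1\|^{2^k}\bigr]
  \longrightarrow\infty,
\]
because $\err_1$ is a nondegenerate Gaussian vector. The estimate
$\br_k=O(\|\err_k\|^2)$ thus yields no uniform mean-square bound, however
small the initial error. What it does yield is stated in
Remark~\ref{rem:local}. This remainder is artificial, and the example makes
no claim about divergence of the physical filter.

\section{Conclusion}
\label{sec:6}

Under bounded noise covariances and Jacobians, uniform observability and a
dominated remainder, both mean-square bounds follow from one least-squares
inequality. Applied backwards in time, it bounds the covariance. Applied
forwards, to the prediction and to the Joseph update, it contracts the
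error. Probability enters only through the final expectation.

Two questions are left untouched: which motions of a given manipulator
satisfy Assumption~\ref{ass:obs}, and whether the particular structure of
the $SE(3)$ remainder permits a bound under Gaussian noise without
domination.

\appendix

\section{Information Form of the Update}
\label{app:info}

Time indices are omitted. By induction and~\eqref{eq:predict},
$\bP^-\succ0$. If $\by^\top\bP\by=0$, then~\eqref{eq:joseph} forces
$\bA^\top\by=\mathbf{0}$ and $\bK^\top\by=\mathbf{0}$, so that
$\by=(\bA+\bK\bH)^\top\by=\mathbf{0}$. Hence $\bP\succ0$.

Equation~\eqref{eq:gain} is equivalent to $\bK\bN=\bA\bP^-\bH^\top$.
Substitution into~\eqref{eq:joseph} gives
$\bP=\bA\bP^-(\bA+\bK\bH)^\top=\bA\bP^-$. Therefore
$\bA=\bP(\bP^-)^{-1}$ and $\bK=\bP\bH^\top\bN^{-1}$, and the identity
$\bA+\bK\bH=\bI$ becomes
\[
  \bP^{-1}=(\bP^-)^{-1}+\bH^\top\bN^{-1}\bH,
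\]
which is~\eqref{eq:info}.

\end{document}
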